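# A Line Search Filter SQP Method with Damped BFGS Updates That Converges without Assumptions on the Matrices

Claude

*Autonomous unpublished manuscript*

Jin's convergence theorem for a line search filter SQP method assumes bounded, uniformly positive definite Hessian approximations and yields one KKT limit point. We remove the assumption on the matrices for a modified method, which has an adaptive box on the step and a penalty test in place of restoration. For twice continuously differentiable data, bounded iterates, and a constraint qualification weaker than Jin's, every limit point is a KKT point, and a KKT residual $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. The matrices come from Powell's damped BFGS formula, and a secant pair is altered only when a violation of convexity has been exhibited. On a twice continuously differentiable convex program with a nonempty bounded set of KKT points, no pair is altered and no other hypothesis is needed. The iterates then approach the solution set from any start, and the bound improves to $O(\varepsilon^{-1}\log(1/\varepsilon))$.

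## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{P}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Sequential quadratic programming (SQP) methods [2, 3] take their steps from a quadratic program (QP) whose matrix $B_k$ approximates the Hessian of the Lagrangian. Jin [1] combined an always consistent QP, derived from Pantoja and Mayne [4], with the filter of Fletcher and Leyffer [5] in the line search form of Wächter and Biegler [6]. The main result, [1, Theorem 18], states that all limit points are feasible and that at least one is a Karush–Kuhn–Tucker (KKT) point. It assumes bounded iterates, a linear independence condition, and

$$p\|d\|^2\le d^TB_kd\le q\|d\|^2\quad\text{for all }k,d,\qquad 0<p\le q.\tag{1}$$

Several parts of this statement have been strengthened for other methods. Stationarity of all limit points is proved for filter methods in [7, 8]. Gould, Loh and Robinson [9] dispense with restoration, and an error bound serves as the constraint qualification for an augmented Lagrangian method in [10]. An $O(\varepsilon^{-2})$ bound for equality constrained SQP with bounded matrices is given in [11].

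Condition (1) is the hardest to justify. The experiments in [1] use Powell's damped BFGS update [3], for which (1) is not guaranteed. Without constraints, Powell [12] proved that BFGS with a Wolfe search converges on convex functions with no such condition, and Ding, Jin, Yang and Zhou [13] recently obtained complexity bounds. Convergence can fail on nonconvex functions [14]. With constraints, the line search results known to us require uniformly positive curvature [15, 16] or skip updates by a cautious rule [17, 18]. Trust region methods tolerate $\|B_k\|=O(k)$ [19, 20], but under that hypothesis their worst-case complexity is exponential [21].

We give a version of Jin's method that needs no hypothesis on the matrices it generates. Theorem 13 shows the following.

* For bounded iterates and a constraint qualification weaker than that of [1], every limit point is a KKT point. The iteration complexity is $O(\varepsilon^{-2})$.
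* On a convex program with a nonempty bounded set of KKT points, the update is exactly the one used in [1]. Strong convexity, Slater's condition and bounded iterates are not assumed. The iterates approach the solution set, and the complexity is $O(\varepsilon^{-1}\log(1/\varepsilon))$.

To our knowledge, the second statement is the first extension of Powell's theorem to SQP on this class of problems, and the first complexity bound for SQP with the unaltered damped update on this class.

Several tools are borrowed. A box in the QP appears in [22], and backtracking along a trust region step in [23]. The penalty fallback follows [9]. The trace argument goes back to [12, 24], and safeguarding secant pairs to exploit it is used in [25]. Acting only on a certificate of nonconvexity is an idea of [26]. Our radius rule and counting argument adapt the analysis of trust region methods with random models [27, 28].

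Section 2 sets up the acceptance tests, and Section 3 states the algorithm. Section 4 contains the convergence theory. Section 5 shows by an example that the box cannot be omitted, and Section 6 concludes.

## 2. The Structure of the Line Search Filter

Let $\|\cdot\|$ be the Euclidean norm, and put

$$\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad P_b=f+b\theta,\qquad L(x,\lambda)=f(x)+\sum_j\lambda_jg_j(x).$$

Write $\theta_k=\theta(x_k)$ and $f_k=f(x_k)$. Fix $\gamma_\theta,\gamma_f,\rho\in(0,1)$, $\eta\in(0,1/2)$, $\delta>0$, $\tau\in(0,1]$ and $u>\max\{\theta_1,f_1\}$. The filter $\mathcal F_k$ is a set of prohibited pairs. Its initial value, and the region that iteration $k$ may add to it, are

$$\mathcal F_1=\{(\theta,f):\theta\ge u\text{ or }f\ge u\},$$
$$\mathcal C_k=\{(\theta,f):\theta\ge(1-\gamma_\theta)\theta_k,\ f\ge f_k-\gamma_f\theta_k^{\tau/2}\}.$$

Iteration $k$ is *regular* if $(\theta_k,f_k)\notin\mathcal F_k$.

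Section 3 supplies a direction $d_k$, a parameter $b_k$ and a predicted decrease $\Delta_k>0$. With $m_k(\alpha)=\alpha\nabla f(x_k)^Td_k$, the switching condition is

$$-m_k(\alpha)>\delta\theta_k^\tau.\tag{2}$$

A trial point $x=x_k+\alpha d_k$ is subjected to three tests, in this order.

* **(f)** Iteration $k$ is regular, $(\theta(x),f(x))\notin\mathcal F_k$, (2) holds, and $f(x)\le f_k+\eta m_k(\alpha)$.
* **(h)** Iteration $k$ is regular, $(\theta(x),f(x))\notin\mathcal F_k\cup\mathcal C_k$, (2) fails, and $f(x)\le P_{b_k}(x_k)$.
* **(p)** $P_{b_k}(x)\le P_{b_k}(x_k)-\eta\alpha\Delta_k$.

The first test passed gives the iteration its type. Let $\mathcal A$ be the set of regular iterations that are not of type f. We set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal C_k$ for $k\in\mathcal A$, and $\mathcal F_{k+1}=\mathcal F_k$ otherwise.

A step of type f or h is always followed by a regular iteration. A step of type p may enter the filter, in which case further steps of type p are taken until the iterate leaves it. These steps replace the restoration phase.

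## 3. Description of the Algorithm

Given $x_k$, a symmetric positive semidefinite $B_k$, and $b_k,R_k>0$, we solve

$$\begin{aligned}\min_{d,t}\quad&\nabla f(x_k)^Td+\tfrac12d^TB_kd+b_kt\\ \text{s.t.}\quad&g_j(x_k)+\nabla g_j(x_k)^Td\le t\ \ (j\in I),\qquad t\ge0,\qquad\|d\|_\infty\le R_k.\end{aligned}\tag{3}$$

This is the QP of [1] with the bound $t\le\theta_k$ removed and a box added. It always has a solution $(d_k,t_k)$, with multipliers $\lambda_k\ge0$ and $\nu_k\in\mathbb R^n$ such that

$$\begin{gathered}\nabla_xL(x_k,\lambda_k)+B_kd_k+\nu_k=0,\qquad\nu_k^Td_k=R_k\|\nu_k\|_1,\qquad\|\lambda_k\|_1\le b_k,\\ \sum_j(\lambda_k)_j\big(g_j(x_k)+\nabla g_j(x_k)^Td_k\big)=b_kt_k.\end{gathered}\tag{4}$$

Define

$$\Delta_k=b_k(\theta_k-t_k)-\nabla f(x_k)^Td_k,\qquad e_k=P_{b_k}(x_k)-L(x_k,\lambda_k)\ge0,$$
$$\chi_k=\big(\|\nabla_xL(x_k,\lambda_k)\|^2+e_k\big)^{1/2},\qquad q_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k},$$

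with $q_k=0$ if $B_kd_k=0$.

**Algorithm 1.**

*Step 1.* Choose $x_1$, a symmetric positive definite $B_1$, numbers $b_1,R_1,M>0$, $\sigma\ge1$, $\kappa\in(0,1/4]$, and the constants of Section 2. Set $k=1$.

*Step 2.* Solve (3). If $\theta_k>b_k\min\{1,\chi_k\}$, double $b_k$ and repeat this step.

*Step 3.* Stop if $\chi_k=0$.

*Step 4.* Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ whose trial point passes (f), (h) or (p). Set $x_{k+1}=x_k+\alpha_kd_k$ and update the filter.

*Step 5.* Call iteration $k$ *successful* if

$$\alpha_k=1\quad\text{and}\quad\Delta_k\ge\kappa R_k(\chi_k+R_k).\tag{5}$$

In that case set $R_{k+1}=\min\{\sigma R_k,R_1\}$. Otherwise set $R_{k+1}=R_k/\sigma$.

*Step 6.* Obtain $B_{k+1}$ from Procedure 2, set $b_{k+1}=b_k$, increase $k$ by one, and go to Step 2.

For the update, put $\varphi=L(\cdot,\lambda_k)$, $s=x_{k+1}-x_k$ and $y=\nabla\varphi(x_{k+1})-\nabla\varphi(x_k)$. Define

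$$D(z,x)=\varphi(z)-\varphi(x)-\nabla\varphi(x)^T(z-x),$$
$$T(M)=D(x_{k+1}-y/M,\,x_k)+D(x_k+y/M,\,x_{k+1}).$$

The inequality $T(M)<0$ certifies that $\varphi$ is not convex.

**Procedure 2.**

(a) While $\|y\|^2>Ms^Ty$ and $T(M)\ge0$, double $M$. The value of $M$ is kept for later iterations.

(b) If $\|y\|^2>Ms^Ty$ still holds, replace $y$ by its projection onto the ball $\{v:\|v\|^2\le Ms^Tv\}$.

(c) Apply Powell's formula

$$B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{rr^T}{s^Tr},\qquad r=\hat\theta y+(1-\hat\theta)B_ks.\tag{6}$$

Here $\hat\theta=1$ if $s^Ty\ge0.2\,s^TB_ks$, and $\hat\theta=0.8\,s^TB_ks/(s^TB_ks-s^Ty)$ otherwise.

**Remark 3.** If $f$ and all $g_j$ are convex, then $T(M)\ge0$ always, so (b) never acts. Procedure 2 then produces exactly the matrices of [1, (59)–(60)], and (a) may be omitted.

Unless stated otherwise, quantities indexed by $k$ have their values at the end of Step 2. They satisfy

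$$\|\nabla_xL(x_k,\lambda_k)\|\le\chi_k,\qquad\theta_k\le b_k\chi_k,\qquad\sum_j(\lambda_k)_j|g_j(x_k)|\le e_k+b_k\theta_k\le\chi_k^2+b_k^2\chi_k.\tag{7}$$

Thus $\chi_k$ is a KKT residual, and the algorithm stops only at a KKT point.

## 4. Global Convergence of the Algorithm

We use the following assumptions, where $I(x)=\{j:g_j(x)=\theta(x)\}$ and $\Omega$ is the feasible set.

**(A1)** The iterates lie in a compact set $X$.

**(A2)** The functions $f$ and $g_j$ are twice continuously differentiable on $\mathbb R^n$.

**(A3)** At each infeasible $\bar x\in X$, $0\notin\operatorname{conv}\{\nabla g_j(\bar x):j\in I(\bar x)\}$. At each feasible $\bar x\in X$, there is $K_0$ such that $\operatorname{dist}(x,\Omega)\le K_0\theta(x)$ for all $x$ near $\bar x$.

**(C)** The functions $f$ and $g_j$ are convex, and the set of KKT points is nonempty and bounded.

Throughout, **(A2) holds together with either (A1) and (A3), or (C)**.

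Jin assumes that $\{\nabla g_j(x):j\in I(x)\}$ is linearly independent on $X$. This implies (A3), because the Mangasarian–Fromovitz condition at a feasible point implies the local error bound [29].

We use none of the lemmas of [1]. In particular, the passage from (46) to (47) in its Lemma 15 needs a switching exponent greater than one, whereas the exponent there is less than one. Below, $C$ and $c$ denote positive constants independent of the iteration indices and of $\varepsilon$.

The first lemma shows that $B_k$ enters the estimates only through $q_k$.

**Lemma 4.** *We have*

$$\Delta_k=d_k^TB_kd_k+R_k\|\nu_k\|_1+e_k,\qquad\chi_k^2\le(1+q_k)\Delta_k+\Delta_k^2/R_k^2.\tag{8}$$

*If $\chi_k>0$, then $\Delta_k>0$ and $d_k\ne0$.*

*Proof.* Multiply the first equation of (4) by $d_k$ and use the other relations in (4). This gives the identity. By the Cauchy–Schwarz inequality,

$$\|B_kd_k+\nu_k\|^2\le\Big(\sqrt{q_k\,d_k^TB_kd_k}+\|\nu_k\|_1\Big)^2\le\Big(q_k+\frac{\|\nu_k\|_1}{R_k}\Big)\big(d_k^TB_kd_k+R_k\|\nu_k\|_1\big).$$

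The right side is at most $(q_k+\Delta_k/R_k^2)\Delta_k$. Adding $e_k\le\Delta_k$ proves the inequality. Finally, $d_k=0$ forces $t_k=\theta_k$ and hence $\Delta_k=0$. ∎

**Lemma 5.** *Step 4 and Procedure 2 terminate, and Procedure 2 preserves positive definiteness. If $\{x_k\}$ and $\{b_k\}$ are bounded, then $M$ stays below some $\bar M$, and there is $c_1>0$ with*

$$\alpha_k\ge\min\{1,\,c_1\Delta_k/R_k^2\}.\tag{9}$$

*Proof.* Let $L_0>0$ bound the norms of the Hessians of $f$ and all $g_j$ on the box of radius $R_1$ about $x_k$. For $\alpha\in[0,1]$, Taylor's theorem and the constraints of (3) give

$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+\alpha t_k+\tfrac12L_0\alpha^2\|d_k\|^2.$$

Therefore

$$P_{b_k}(x_k+\alpha d_k)\le P_{b_k}(x_k)-\alpha\Delta_k+\tfrac12(1+b_k)L_0nR_k^2\alpha^2.$$

So (p) holds whenever $\alpha\le2(1-\eta)\Delta_k/((1+b_k)L_0nR_k^2)$. This proves termination of Step 4. It also proves (9) when $L_0$ and $b_k$ are bounded uniformly.

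Next suppose that $M$ bounds $\|\nabla^2\varphi\|$ on the segments $[x_{k+1},x_{k+1}-y/M]$ and $[x_k,x_k+y/M]$. Expanding $\varphi$ along them gives

$$D(x_{k+1}-y/M,x_k)\le D(x_{k+1},x_k)-\frac{\|y\|^2}{2M},$$
$$D(x_k+y/M,x_{k+1})\le D(x_k,x_{k+1})-\frac{\|y\|^2}{2M}.$$

Hence $T(M)\le s^Ty-\|y\|^2/M$, and the two conditions in (a) cannot both hold. The segments shrink as $M$ grows, so (a) terminates.

If $x_k$ and $b_k$ are bounded, so are $\lambda_k$ and $y$. All the segments then lie in one compact set, on which $\|\nabla^2\varphi\|$ is bounded uniformly in $k$. Thus $M$ is bounded. Positive definiteness is preserved by (6) because $s^Tr\ge0.2\,s^TB_ks>0$. ∎

The next two lemmas bound the penalty parameter. They also exclude an infinite loop in Step 2.

**Lemma 6.** *Under (A1) and (A3), the parameter $b_k$ is doubled only finitely often.*

*Proof.* Otherwise there are doublings at points $z_i\to\bar x\in X$, from values $\beta_i\to\infty$, with multipliers $\lambda^i$. For large $i$ we have $\theta(z_i)\le\beta_i$. The corresponding values of $\chi$ and $e$ therefore satisfy $\chi<\theta(z_i)/\beta_i\le1$ and $e\le\chi^2<\theta(z_i)/\beta_i$. In particular, $\theta(z_i)>0$.

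The vectors $\mu^i=\lambda^i/\beta_i\ge0$ have $\|\mu^i\|_1\le1$, and

$$\sum_j\mu^i_jg_j(z_i)=\theta(z_i)-\frac e{\beta_i}\ge(1-\beta_i^{-2})\theta(z_i),\qquad\sum_j\mu_j^i\nabla g_j(z_i)\to0.\tag{10}$$

Suppose that $\theta(\bar x)>0$. By (10), any limit $\mu$ of $\mu^i$ has $\|\mu\|_1=1$, is supported on $I(\bar x)$, and satisfies $\sum_j\mu_j\nabla g_j(\bar x)=0$. This contradicts (A3).

Suppose that $\theta(\bar x)=0$. Take $\hat z_i\in\Omega$ with $\|\hat z_i-z_i\|\le K_0\theta(z_i)$. Taylor's theorem and (10) give

$$0\ge\sum_j\mu_j^ig_j(\hat z_i)\ge(1-o(1))\,\theta(z_i),$$

which is again a contradiction. ∎

Under (C), fix a KKT pair $(x^*,\lambda^*)$ and put $f^*=f(x^*)$ and $\Lambda=\|\lambda^*\|_1$. The KKT points are exactly the solutions of (P), and

$$\ell(x):=f(x)-f^*+\Lambda\theta(x)\ge L(x,\lambda^*)-f^*\ge0.\tag{11}$$

Whenever (3) is solved at a point $x$ with parameter $b$, convexity of $L(\cdot,\lambda)$ and $L(x^*,\lambda)\le f^*$ give

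$$P_b(x)-f^*=e+L(x,\lambda)-f^*\le\chi^2+\chi\|x-x^*\|.\tag{12}$$

**Lemma 7.** *Under (C), $b_k$ is doubled only finitely often, and $\{x_k\}$ is bounded.*

*Proof.* The function $\ell+\theta$ is convex and nonnegative, and its zero set is the bounded solution set. It has a positive minimum on a large sphere about $x^*$, so convexity gives

$$\|x-x^*\|\le C(1+\ell(x)+\theta(x))\quad\text{for all }x.\tag{13}$$

Suppose that there are infinitely many doublings. Follow the successive pairs $(x,b)$ for which (3) is solved, starting when $b\ge\Lambda+1$. Consider

$$W(x,b)=\theta(x)+\frac{\ell(x)}{b-\Lambda}=\frac{P_b(x)-f^*}{b-\Lambda}.$$

A doubling does not increase $W$, by the first expression. A step of type p does not increase it, by the second. A step of type f or h ends outside $\mathcal F_1$, where $W\le(2+\Lambda)u+|f^*|$. Hence $W$ is bounded along these pairs. It follows that $\theta(x)\le C$ and, by (13), $\|x-x^*\|\le Cb$.

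A doubling from a large $b$ thus requires $\chi<\theta(x)/b\le1$. By (11) and (12),

$$(b-\Lambda)\theta(x)\le P_b(x)-f^*\le\theta(x)/b+C\theta(x).$$

Since $\theta(x)>0$, this is impossible for large $b$.

So $b_k$ eventually equals a constant $b$. From then on,

$$P_b(x_{k+1})\le\max\{P_b(x_k),(1+b)u\},$$

and hence $f_k$ is bounded above. Step 2 ensures $\theta_k\le b$. Now (13) shows that $\{x_k\}$ is bounded. ∎

In both settings the iterates are therefore bounded, $b_k\le\bar b$ and $\theta_k\le\bar\theta$ for some constants, and Lemma 5 applies in full. The next lemma takes the place of (1).

**Lemma 8.** *The matrices of Procedure 2 satisfy, for some $Q>0$,*

$$\sum_{k=1}^Kq_k\le QK\quad\text{for every number }K\text{ of completed iterations}.\tag{14}$$

*Proof.* The vector $y$ used in (6) satisfies $\|y\|^2\le\bar Ms^Ty$ and $s^Ty\ge0$. Hence $\hat\theta\in[0.8,1]$. Also $\|B_ks\|^2=q_ks^TB_ks$. By the Cauchy–Schwarz inequality,

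$$\|r\|^2\le\Big(\hat\theta\sqrt{\bar Ms^Ty}+(1-\hat\theta)\sqrt{q_ks^TB_ks}\Big)^2\le\big(\hat\theta\bar M+(1-\hat\theta)q_k\big)s^Tr.$$

Taking traces in (6) gives $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+\bar M-0.8\,q_k$. Since traces are positive, summation yields (14) with $Q=(\operatorname{tr}B_1+\bar M)/0.8$. ∎

Call iteration $k$ *good* if $q_k\le4Q$. By (14), at least three quarters of the first $K$ iterations are good.

We now turn to the filter. For $i\ge0$, put $u_i=(1-\gamma_\theta)^iu$ and

$$\mathcal A_i=\{k\in\mathcal A:u_{i+1}\le\theta_k<u_i\}.$$

These sets partition $\{k\in\mathcal A:\theta_k>0\}$.

**Lemma 9.** *The values $f_k$, $k\in\mathcal A_i$, differ pairwise by at least $\gamma_fu_{i+1}^{\tau/2}$. Consequently*

$$|\mathcal A_i|\le Cu_i^{-\tau/2},\qquad\sum_{k\in\mathcal A}\theta_k^\tau\le C.$$

*Proof.* Let $j<k$ belong to $\mathcal A_i$. Iteration $k$ is regular, so $(\theta_k,f_k)\notin\mathcal C_j$. Since $\theta_k\ge u_{i+1}>(1-\gamma_\theta)\theta_j$, it follows that $f_k<f_j-\gamma_f\theta_j^{\tau/2}$. Boundedness of $\{f_k\}$ gives the bound on $|\mathcal A_i|$. The sum is then at most $C\sum_iu_i^{\tau/2}<\infty$. ∎

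Define $\Phi_k=f_k$ if iteration $k$ is regular, and $\Phi_k=P_{b_k}(x_k)$ otherwise. The sequence $\{\Phi_k\}$ is bounded.

**Lemma 10.** *There are $c_2,C_2>0$ such that*

$$\Phi_{k+1}\le\Phi_k-c_2\alpha_k\Delta_k+C_2\theta_k^\tau\,\mathbf 1_{k\in\mathcal A}+\bar\theta(b_{k+1}-b_k).\tag{15}$$

*Hence $\sum_k\alpha_k\Delta_k\le C$. Moreover, if $k\in\mathcal A$ and $b_{k+1}=b_k$, then $\Phi_k=f_k$ and $\Phi_{k+1}\le f_k+\bar b\theta_k$.*

*Proof.* Since $t_k\ge0$, we have $\alpha_k\Delta_k\le\bar b\theta_k-m_k(\alpha_k)$. At a regular iteration, $\theta_k\le u^{1-\tau}\theta_k^\tau$.

For type f, condition (2) gives $\alpha_k\Delta_k\le-(1+\bar bu^{1-\tau}/\delta)\,m_k(\alpha_k)$. Also $\Phi_{k+1}=f_{k+1}\le\Phi_k+\eta m_k(\alpha_k)$. So (15) holds with $c_2=\eta/(1+\bar bu^{1-\tau}/\delta)$.

For type h, we have $k\in\mathcal A$ and $\Phi_{k+1}=f_{k+1}\le\Phi_k+\bar b\theta_k$. Because (2) fails, $\alpha_k\Delta_k\le(\bar bu^{1-\tau}+\delta)\theta_k^\tau$. So (15) holds with $C_2=2\bar bu^{1-\tau}+\delta$.

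For type p,

$$\Phi_{k+1}\le P_{b_{k+1}}(x_{k+1})\le P_{b_k}(x_k)-\eta\alpha_k\Delta_k+\bar\theta(b_{k+1}-b_k).$$

Here $P_{b_k}(x_k)$ equals $\Phi_k+b_k\theta_k$ if $k\in\mathcal A$, and $\Phi_k$ otherwise. This proves (15) and the last assertion. Summing (15) and using Lemma 9 bounds $\sum_k\alpha_k\Delta_k$. ∎

**Lemma 11.** *Let $c_3=\min\{1/(1+4Q),\,c_1/2\}$. A good iteration with $R_k\le c_3\chi_k$ is successful.*

*Proof.* If $\Delta_k<R_k\chi_k/2$, then (8) gives $\chi_k^2\le\chi_k^2/2+\chi_k^2/4$, which is false. So $\Delta_k\ge R_k\chi_k/2$. It follows that $c_1\Delta_k/R_k^2\ge1$, and $\alpha_k=1$ by (9). Since $R_k\le\chi_k$ and $\kappa\le1/4$, the inequality in (5) holds as well. ∎

The last lemma shows that a majority of good iterations is enough to control the radius.

**Lemma 12.** *Let $\sigma>1$, and suppose that $K$ iterations are completed. Let $\xi_1,\dots,\xi_K>0$ satisfy $\sigma\xi_k\le\min\{c_3\chi_k,R_1\}$. Let $\mathcal S$ be the set of successful $k\le K$ with $R_k>\xi_k/\sigma$. Then*

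$$K\le4|\mathcal S|+2\log_\sigma\frac{R_1}{\xi_1}+2\sum_{k<K}\Big|\log_\sigma\frac{\xi_{k+1}}{\xi_k}\Big|.\tag{16}$$

*Each $k\in\mathcal S$ has $\alpha_k=1$ and $\Delta_k\ge\kappa\xi_k^2/\sigma^2$.*

*Proof.* Put $E_k=|\log_\sigma(R_k/\xi_k)|$ and $E_k'=|\log_\sigma(R_{k+1}/\xi_k)|$. We always have $E_k'\le E_k+1$. We have $E_k'=E_k-1$ in two cases:

* iteration $k$ is unsuccessful and $R_k\ge\sigma\xi_k$;
* iteration $k$ is successful and $R_k\le\xi_k/\sigma$.

Any other iteration either belongs to $\mathcal S$ or is unsuccessful with $R_k<c_3\chi_k$. In the latter case it is not good, by Lemma 11. The number $N$ of these other iterations is thus at most $|\mathcal S|+K/4$.

Since $E_{k+1}\le E_k'+|\log_\sigma(\xi_{k+1}/\xi_k)|$, we obtain

$$0\le E_K'\le E_1+\sum_{k<K}\Big|\log_\sigma\frac{\xi_{k+1}}{\xi_k}\Big|-(K-N)+N.$$

This gives (16). The last assertion follows from (5). ∎

**Theorem 13.** *Assume (A2), and either (A1) and (A3), or (C). Let the matrices be generated by Procedure 2, or be any symmetric positive semidefinite matrices satisfying (14). Then Algorithm 1 is well defined and its iterates are bounded. It either stops at a KKT point or generates an infinite sequence. For $\varepsilon\in(0,1/2]$, let $K(\varepsilon)$ be the first $k$ with $\chi_k\le\varepsilon$.*

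**(A)** *If $\sigma>1$, then every limit point is a KKT point, and $K(\varepsilon)=O(\varepsilon^{-2})$.*

**(B)** *If $\sigma>1$ and (C) holds, then the distance from $x_k$ to the solution set tends to zero, $|f_k-f^*|+\theta_k\le C\chi_k$, and*

$$K(\varepsilon)=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).$$

**(F)** *If $\sigma=1$, so that the box is fixed, then $K(\varepsilon)=O(\varepsilon^{-4})$, and an infinite sequence has at least one KKT limit point.*

*Under (C), Procedure 2 is the unaltered damped BFGS update.*

Since $q_k\le\|B_k\|$, the upper bound in (1) alone implies (14). The number of QPs solved exceeds the number of iterations only by the finite number of doublings.

*Proof.* The opening assertions follow from Lemmas 5–7, and the final one from Remark 3. Lemmas 9–12 use the matrices only through (8) and (14). By (7) and $\|\lambda_k\|_1\le\bar b$, a limit of iterates along which $\chi_k\to0$ is a KKT point. For the complexity bounds, suppose that $\chi_k>\varepsilon$ for all $k\le K$.

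**(A)** Apply Lemma 12 with $\xi_k=\varepsilon\min\{c_3,R_1\}/\sigma$. Lemma 10 gives $|\mathcal S|\le C\varepsilon^{-2}$, so $K\le C\varepsilon^{-2}$. In an infinite run all $\chi_k$ are positive, and therefore $\liminf\chi_k=0$.

Step 5 gives

$$R_{k+1}\le R_k/\sigma+\sigma R_k\mathbf 1_{k\text{ successful}}.\tag{17}$$

At successful iterations, $\kappa R_k^2\le\alpha_k\Delta_k\to0$. Hence (17) implies $R_k\to0$.

Suppose that a limit point $\bar x$ is not a KKT point. Then there are $a,c>0$ such that $\chi_k\ge c$ whenever $\|x_k-\bar x\|\le2a$. For such $k$, (5) bounds the last term of (17) by $\sigma\alpha_k\Delta_k/(\kappa c)$.

Choose a large $k_0$ with $\|x_{k_0}-\bar x\|\le a$. If $x_{k_0},\dots,x_l$ all lie within $2a$ of $\bar x$, then summing (17) gives

$$\|x_{l+1}-x_{k_0}\|\le\sqrt n\sum_{k=k_0}^lR_k\le\frac{\sqrt n}{1-1/\sigma}\Big(R_{k_0}+\frac\sigma{\kappa c}\sum_{k\ge k_0}\alpha_k\Delta_k\Big).$$

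The right side is at most $a$ when $k_0$ is large enough. By induction, all later iterates stay within $2a$ of $\bar x$. This contradicts $\liminf\chi_k=0$.

**(B)** The iterates are bounded and all limit points are solutions, so the distance to the solution set tends to zero. By (7), (11) and (12),

$$-\Lambda\bar b\chi_k\le f_k-f^*\le\Phi_k-f^*\le\chi_k^2+C\chi_k.$$

These values are bounded, so $|f_k-f^*|$ and $|\Phi_k-f^*|$ are at most $C\chi_k$. Define

$$\omega(t)=\varepsilon+|t-f^*|,\qquad\omega_k=\omega(\Phi_k),\qquad\Psi(t)=\int_{f^*}^t\frac{dv}{\omega(v)^2}.$$

Then $|\Psi|\le1/\varepsilon$, and there is a constant $C_4$ with $\omega_k\le C_4\min\{1,\chi_k\}$ for $k\le K$. We claim that

$$V:=\sum_{k\le K}|\Psi(\Phi_{k+1})-\Psi(\Phi_k)|\le C\varepsilon^{-1}\log(1/\varepsilon).\tag{18}$$

Since $|\Psi|\le1/\varepsilon$, it suffices to bound the sum of the positive increments. The boundedly many indices with $b_{k+1}>b_k$ contribute $O(1/\varepsilon)$. By Lemma 10, any other positive increment has $k\in\mathcal A_i$ for some $i$. It is then at most the integral of $\omega^{-2}$ over $[f_k,f_k+\bar bu_i]$.

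For fixed $i$, Lemma 9 shows that these intervals cover each point at most

$$1+\bar bu_i/\big(\gamma_fu_{i+1}^{\tau/2}\big)\le C$$

times. Thus each $\mathcal A_i$ contributes $O(1/\varepsilon)$. There are $O(\log(1/\varepsilon))$ values of $i$ with $u_i\ge\varepsilon^4$. The other values together contribute at most

$$\varepsilon^{-2}\bar b\sum_{u_i<\varepsilon^4}|\mathcal A_i|u_i\le C\varepsilon^{-2}\sum_{u_i<\varepsilon^4}u_i^{1/2}\le C.$$

This proves (18).

Now apply Lemma 12 with $\xi_k=\omega_k\min\{c_3,R_1\}/(\sigma C_4)$. Between $\Phi_k$ and $\Phi_{k+1}$, for $k<K$, we have $|(\log\omega)'|=1/\omega\le C_4\Psi'$ almost everywhere. So the sum in (16) is $O(V)$. Also $\log_\sigma(R_1/\xi_1)=O(\log(1/\varepsilon))$.

It remains to bound $|\mathcal S|$. Each $k\in\mathcal S$ has $\alpha_k=1$ and $\Delta_k\ge c\omega_k^2\ge c\varepsilon^2$. Discard the indices with $b_{k+1}>b_k$. Discard also those $k\in\mathcal A$ with $C_2\theta_k^\tau>c_2\Delta_k/2$. The latter have $\theta_k^{\tau/2}\ge c\varepsilon$, so by Lemma 9 their number is at most

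$$C\sum_{u_i^{\tau/2}\ge c\varepsilon}u_i^{-\tau/2}=O(1/\varepsilon).$$

For each remaining $k\in\mathcal S$, (15) gives $\Phi_{k+1}\le\Phi_k-c_5\omega_k^2$ with a constant $c_5>0$. On $[\Phi_k-c_5\omega_k^2,\Phi_k]$ we have $\omega\le(1+c_5C_4)\omega_k$. Hence

$$\Psi(\Phi_k)-\Psi(\Phi_{k+1})\ge c_5/(1+c_5C_4)^2.$$

Therefore $|\mathcal S|=O(V+1/\varepsilon)$. Combining (16) and (18) gives the bound on $K$.

**(F)** Here $R_k=R_1$. The sequence $\{\Delta_k\}$ is bounded, by its definition and (8). So (9) and Lemma 10 give $\sum_k\Delta_k^2\le C$. By (8), every good $k\le K$ has $\Delta_k\ge c\varepsilon^2$. At least $3K/4$ of these iterations are good, so $K\le C\varepsilon^{-4}$. As in (A), an infinite run has $\liminf\chi_k=0$, and hence a KKT limit point. ∎

## 5. An Example

By part (F), a fixed box of any size produces a KKT limit point. The following example shows that this fails without a box, even on convex programs.

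**Proposition 14.** *There is $\rho\in(0,1/2)$ with the following property. For any values of the other parameters, there are a $C^\infty$ program in $\mathbb R^3$ satisfying (C), a starting point and a starting matrix for which two methods generate the same bounded feasible sequence with no KKT limit point:*

* *Algorithm 1 of [1] with the update (6);*
* *our Algorithm 1 with the box deleted.*

*Assumptions (A1)–(A3) of [1] hold along this sequence and at its limit points.*

*Proof.* Iterations are numbered from $0$, and new symbols are local to this proof. Let $\phi=\pi/10$.

*The matrices.* The function $\sqrt5(1+A)^2/(2\sqrt A(A+5))$ is below $0.947<\cos\phi$ at $A=7/4$ and exceeds $1$ at $A=2$. Choose $A\in(7/4,2)$ at which it equals $\cos\phi$. Put

$$a=\sqrt A,\qquad c=\frac{\sqrt5}A,\qquad E=2a\cos\phi=\frac{\sqrt5(1+A)^2}{A+5},\qquad\beta=\frac{4\sqrt5(A^2-1)}{A+5}.$$

Then $a>c>1$, and comparison of coefficients gives

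$$(ct-5)(At^2-Et+1)+\beta t(ct-1)=cA(t-c)(t^2-Et+A).\tag{19}$$

Let $U$ be the plane rotation through $\phi$. Define

$$T=\operatorname{diag}(aU,c),\qquad v=(1,0,1)^T,\qquad v_i=T^{-i}v,\qquad H=\sum_{i\ge1}v_iv_i^T.$$

The vectors $v_i$ span $\mathbb R^3$, so $H$ is positive definite. Also $THT^T=H+vv^T$.

Put $p=(0,p_2,4)^T$ with $p_2=\beta/(a\sin\phi)>0$. Summing geometric series gives

$$\sum_{i\ge1}t^{-i}p^Tv_i=\frac4{ct-1}-\frac{\beta t}{At^2-Et+1}\qquad(|t|>1).$$

By (19), this equals $1$ at $t=c$ and at $t=ae^{\mathrm i\phi}$. These two equations are the vertical and horizontal components of $Hp=v$.

Define $B_k^{-1}=4T^kH(T^k)^T$ and $d_k=c^kT^kv$. Let $\omega=ac$ and $n_k=-U^k(0,1)^T$. Then

$$d_k=\big(\omega^kU^k(1,0)^T,\ c^{2k}\big),\qquad B_kd_k=\big(-\tfrac{p_2}4(c/a)^kn_k,\ 1\big),\qquad d_k^TB_kd_k=c^{2k}.\tag{20}$$

Moreover $B_{k+1}^{-1}=B_k^{-1}+4d_kd_k^T/(d_k^TB_kd_k)$. By the Sherman–Morrison formula, this is (6) with $s$ parallel to $d_k$ and $y=0$.

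*The problem.* Put $\rho=\omega^{-2}=A/5$ and $\alpha_k=\rho^{\lfloor k/2\rfloor}$. Let $x_0=0$ and $x_{k+1}=x_k+\alpha_kd_k$, and write $x_k=(w_k,z_k)\in\mathbb R^2\times\mathbb R$.

The horizontal steps have lengths alternately $1$ and $\omega$, and each turns through $\phi$. So $w_k$ runs periodically through the vertices of a convex 20-gon, and $n_k$ is the outward normal of the side $[w_k,w_{k+1}]$. The increments of $z_k$ are at most $\omega(c/a)^k$, so $z_k$ increases to a finite limit $z_\infty$.

Let $h_j(w,z)=n_j^T(w-w_j)$ for $0\le j<20$, and let $h_{20}(w,z)=z-z_\infty-1$. At $x_k$, the functions with indices $k$ and $k-1$ (modulo $20$) vanish. All the others are at most $-\epsilon_0$, for a fixed $\epsilon_0>0$.

By mollifying $\max\{t,-\epsilon_0/2\}$, choose a smooth, convex, nondecreasing $\psi$ that equals $t$ for $t\ge-\epsilon_0/4$ and is constant for $t\le-3\epsilon_0/4$. Set

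$$f(w,z)=-z,\qquad g_j=\Gamma\,\psi(h_j),$$

with $\Gamma$ large. This convex program satisfies Slater's condition, and its solution set is the polygon at height $z_\infty+1$. So (C) holds. At every iterate and limit point, exactly two constraints are active, and their gradients are independent.

*The iteration.* At $x_k$, the inactive constraints have zero gradients. The horizontal part of $d_k$ is orthogonal to $n_k$ and has negative inner product with $n_{k-1}$. By (20), $(d_k,0)$ solves the QP of either method. The only nonzero constraint multiplier is $p_2(c/a)^k/(4\Gamma)$, on constraint $k$ modulo $20$. It is below the initial penalty parameter when $\Gamma$ is large.

A trial step $\alpha\ge\alpha_k/\rho$ violates the next side of the polygon, and

$$\theta(x_k+\alpha d_k)\ge\Gamma(\alpha-\alpha_k)\omega^k\sin\phi\ge\Gamma\sin\phi\cdot\max\{1,\alpha c^{2k}/2\}.$$

For large $\Gamma$, this point is prohibited by the initial filter. It also increases the penalty function, so it is rejected by both methods.

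The step $\alpha_k$ is feasible and decreases the linear objective, so it is accepted as type f. The minimum step size of [1] is zero at feasible points, so restoration is never called. The gradient of constraint $k$ is the same at $x_k$ and $x_{k+1}$. Hence $y=0$, and the update produces $B_{k+1}$.

By induction, both methods generate $\{x_k\}$. Its limit points have height $z_\infty$, so none is optimal and none is a KKT point. ∎

## 6. Conclusion

For the modified method with an adaptive box, the conclusion of Jin's theorem extends to every limit point, under a weaker constraint qualification and without condition (1). The key facts are that damped BFGS controls the ratios $q_k$ on average, and that the box makes this average control sufficient. On smooth convex programs with a nonempty bounded set of KKT points, this gives convergence and a complexity bound for the unaltered update, with hypotheses on the problem data only.

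The method uses a penalty function when the filter rejects a trial point, and on nonconvex problems it may alter secant pairs. We have not analyzed its local rate or tested it numerically. We do not know whether the logarithm in part (B) can be removed.
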